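\documentclass[envcountsame, a4paper]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{enumitem}

\newcommand{\ck}{\mathsf{C}}
\newcommand{\ek}{\mathsf{E}}
\newcommand{\jbox}[1]{\left[#1\right]\!}
\newcommand{\jdia}[1]{\langle\!\langle #1 \rangle\!\rangle}
\newcommand{\tp}[1]{\mathbf{#1}}
\newcommand{\ind}[1]{\mathsf{ind}(#1)}
\newcommand{\ccl}{\mathsf{ccl}}
\newcommand{\LP}{\mathsf{LP}}
\newcommand{\SFour}{\mathsf{S4}}
\newcommand{\LPC}{\LP_h^{\ck}}
\newcommand{\SFourC}{\SFour_h^{\ck}}
\newcommand{\LPS}{\LP_\Sigma^{\ck}}
\newcommand{\SFourS}{\SFour_\Sigma^{\ck}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Case}{\smallskip\noindent\textbf{Case}\ }

\title{Explicit Common Knowledge\\ for Interacting Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
The justification logic of Bucheli, Kuznets, and Studer produces evidence for common knowledge by an explicit form of induction.
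We ask whether this operation is adequate when the agents interact.
We extend the logic by finitely many interaction axioms, made explicit in Fitting's way, and use the total constant specification.
For two or more agents whose knowledge operators commute, or satisfy braid relations, along the edges of a graph, we prove that the modal logic with common knowledge is realizable if and only if the graph is disconnected.
For path axioms that reduce common knowledge to a finite level of mutual knowledge, we prove that it is realizable if and only if common knowledge coincides with the knowledge of a single agent.
We derive a classification of all finite sets of path axioms for two agents.
In particular, two commuting agents can have evidence for every level of mutual knowledge without having common evidence, and the modal formulae that their logic realizes are not closed under modus ponens.
\end{abstract}

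\section{Introduction}
\label{sec:intro}

In a \emph{justification logic}, the modal statement $\Box A$ gives way to statements $\jbox{t}A$ that name a piece of evidence~$t$ for~$A$.
The two languages are tied together by \emph{realization theorems}, which say that the modalities in a modal theorem can be replaced by evidence terms so that the result is provable.
Artemov~\cite{Art01} proved the first such theorem for $\SFour$ and the Logic of Proofs~$\LP$.
Fitting~\cite{Fit16} showed that the phenomenon is widespread: every logic axiomatized by Geach formulae is realized in the system obtained by introducing one new operation for each positive modality of each axiom.

\emph{Common knowledge} $\ck A$ is the conjunction of all levels $\ek A, \ek\ek A, \dots$ of mutual knowledge~\cite{FHMV95}.
Bucheli, Kuznets, and Studer~\cite{BKS10} introduced a justification logic $\LPC$ for $h$~agents with common knowledge.
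They regard evidence for $\ck A$ as an infinite list of evidence for these levels, and they give such a list a finite name through the axiom
\begin{equation}
\label{eq:ind}
  A \wedge \jbox{t}_\ck (A \to \jbox{s}_\ek A) \to \jbox{\ind{t,s}}_\ck A \enspace.
\end{equation}
This asks for more than modal induction does.
The invariant~$A$ must be reproduced together with all the terms in it.
If each step of an inductive argument replaces the evidence by new evidence, then the modal invariant is preserved but \eqref{eq:ind} does not apply to it.

The agents of $\LPC$ do not interact.
An interaction axiom such as $\Box_1\Box_2 A \to \Box_2\Box_1 A$ does produce new evidence, since its explicit form is
\begin{equation}
\label{eq:comm}
  \jbox{t}_1 \jbox{s}_2 A \to \jbox{g_1(t,s)}_2 \jbox{g_2(t,s)}_1 A \enspace.
\end{equation}
So it is natural to ask: \emph{for which interactions between the agents does explicit induction capture common knowledge?}

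We answer this question for two families of interactions.
Throughout, the agents satisfy at least $\SFour$, there are finitely many additional axioms, they are made explicit in Fitting's way, and the constant specification is total.
\begin{itemize}[topsep=0.5ex]
\item
Let $h \geq 2$ agents commute along the edges of a graph or, more generally, satisfy braid relations $\Box_i\Box_j\Box_i\cdots A \leftrightarrow \Box_j\Box_i\Box_j\cdots A$ there.
Then realization holds if the graph is disconnected and fails if it is connected (Theorem~\ref{th:graph}).
This is so for $\SFour$, $\mathsf{S4.2}$, and $\mathsf{S5}$ agents alike.
\item
Let the interaction be given by \emph{path axioms} $\Box_{i_1}\cdots\Box_{i_k} A \to \Box_{j_1}\cdots\Box_{j_l} A$, $k \geq 1$, that prove $\ek^n P \to \ck P$ for some~$n$.
Then realization holds if there is an agent whose knowledge is shared by everybody, and fails otherwise (Theorem~\ref{th:finite}).
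For two agents, this leads to a classification of all finite sets of path axioms (Corollary~\ref{cor:two}).
\end{itemize}
Thus explicit induction breaks down in some of the logics where modal common knowledge is simplest.
For two commuting agents, $\ck P$ is equivalent to $\Box_1\Box_2 P$, yet $\Box_1\Box_2 P \to \ck P$ has no provable realization.

Yavorskaya~\cite{Yav08} and Achilleos~\cite{Ach14} study justification logics in which agents convert or verify each other's evidence, but without common knowledge.
On the modal side, commutation is familiar from products of logics~\cite{GKWZ03}.
Burigana, Felli, Montali, and Troquard~\cite{BFMT23} propose it, along with the braid relations of even length, as an epistemic principle, and they show that commutation reduces common knowledge to a finite level.
The closest positive result is Shamkanov's realization theorem for the logic $\mathsf{K}^+$ of transitive closure~\cite{Sha24}, which uses non-well-founded sequent proofs.
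Our positive theorem needs no sequent calculus.
It covers all the Geach axioms defined in Sect.~\ref{sec:syntax}, provided that the agents fall into two groups not linked by any axiom.
With no additional axioms, it gives the realization asked for in~\cite{BKS10}, for the total constant specification.
Realization is known to fail when self-referential constants are forbidden~\cite{Kuz10} and over G\"odel logic~\cite{Pis19}.
Our counterexamples use classical logic and put no restriction on constants.

The countermodels describe agents who locate a real number on finer and finer grids, with no grid point shared by all of them.
They are related to the temporal imprecision of Halpern and Moses~\cite{HM90} and to Stralka's compact ordered space that is not a Priestley space~\cite{Str80}.
Barwise~\cite{Bar88} distinguished the iterative, fixed-point, and shared-situation accounts of common knowledge, and van Benthem and Sarenac~\cite{vBS04} separated the first two topologically.
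The gap found here is closer to the one between the second and the third: the modal fixed point is reached, but no single situation is evident to all.

Sect.~\ref{sec:syntax} defines the logics, and Sect.~\ref{sec:basic} reduces realization to a derivability problem without nested modalities.
Sect.~\ref{sec:real} contains the positive theorem.
The countermodels are built in Sect.~\ref{sec:staged} and yield the two dichotomies in Sect.~\ref{sec:dich}.
Sect.~\ref{sec:attack} applies the results to the coordinated attack problem.

\section{Syntax}
\label{sec:syntax}

We first recall $\LPC$ from~\cite{BKS10}.
The letters $i,j,l$ range over the agents $1,\dots,h$, the symbol $*$ over $\{1,\dots,h,\ck\}$, and $\circledast$ over the \emph{sorts} $1,\dots,h,\ek,\ck$.
Each sort has countably many constants and variables.
Terms are built from these by the operations shown in the axioms below, which also determine their sorts.
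Formulae are built from propositional variables by $\neg,\wedge,\vee,\to$ and by $\jbox{t}_\circledast A$ for $t$ of sort~$\circledast$.
\medskip

\noindent\textbf{Axioms of $\LPC$:}
\begin{enumerate}[topsep=0ex]
\item propositional tautologies
\item $\jbox{t}_*(A\to B)\to(\jbox{s}_*A\to\jbox{t\cdot s}_*B)$ \hfill (application)
\item $\jbox{t}_*A\to\jbox{t+s}_*A$, \quad $\jbox{s}_*A\to\jbox{t+s}_*A$ \hfill (sum)
\item $\jbox{t}_iA\to A$ \hfill (reflexivity)
\item $\jbox{t}_iA\to\jbox{!t}_i\jbox{t}_iA$ \hfill (inspection)
\item $\jbox{t_1}_1A\wedge\dots\wedge\jbox{t_h}_hA\to\jbox{\langle t_1,\dots,t_h\rangle}_\ek A$ \hfill (tupling)
\item $\jbox{t}_\ek A\to\jbox{\pi_it}_iA$ \hfill (projection)
\item $\jbox{t}_\ck A\to\jbox{\ccl_1(t)}_\ek A$, \quad $\jbox{t}_\ck A\to\jbox{\ccl_2(t)}_\ek\jbox{t}_\ck A$ \hfill (co-closure)
\item $A\wedge\jbox{t}_\ck(A\to\jbox{s}_\ek A)\to\jbox{\ind{t,s}}_\ck A$ \hfill (induction)
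\end{enumerate}
\medskip

The modal logic $\SFourC$ has the modalities $\Box_1,\dots,\Box_h,\ek,\ck$.
It consists of $\SFour$ for each~$\Box_i$, the logic $\mathsf{T}$ for~$\ck$, and the axioms $\ek A\leftrightarrow\bigwedge_i\Box_iA$, $\ck A\to\ek(A\wedge\ck A)$, and $A\wedge\ck(A\to\ek A)\to\ck A$.

A \emph{word} is a finite sequence $u=i_1\dots i_n$ of agents, $\bar u$ is its reversal, and $\eps$ is the empty word.
For a tuple $\tp t=(t_1,\dots,t_n)$ of terms of sorts $i_1,\dots,i_n$, we put
\[
  \Box_uA:=\Box_{i_1}\cdots\Box_{i_n}A \enspace,\qquad
  \jbox{\tp t}_uA:=\jbox{t_1}_{i_1}\cdots\jbox{t_n}_{i_n}A \enspace.
\]
For $u\neq\eps$, let $\Diamond_uA:=\neg\Box_u\neg A$ and $\jdia{\tp t}_uA:=\neg\jbox{\tp t}_u\neg A$.
For $u=\eps$, all four expressions stand for~$A$.
Given relations~$R_i$, we write $wR_uv$ if a path leads from $w$ to~$v$ whose successive steps lie in $R_{i_1},\dots,R_{i_n}$.

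\begin{definition}
A \emph{Geach axiom} is a quadruple of words $(\alpha,\beta,\gamma,\delta)$ with $\beta\delta\neq\eps$.
Its \emph{modal form} and its \emph{explicit form} are the schemes
\[
  \Diamond_\alpha\Box_\beta A\to\Box_\gamma\Diamond_\delta A
  \qquad\text{and}\qquad
  \jdia{\tp f(\tp t,\tp s)}_\alpha\jbox{\tp t}_\beta A\to\jbox{\tp g(\tp t,\tp s)}_\gamma\jdia{\tp s}_\delta A \enspace.
\]
Here $\tp f$ and $\tp g$ are tuples of new operation symbols, each of which takes all entries of\/ $\tp t$ and\/ $\tp s$ as arguments.
The \emph{frame condition} is: if $wR_\alpha v_1$ and $wR_\gamma v_2$, then $v_1R_\beta v$ and $v_2R_\delta v$ for some~$v$.
\end{definition}

The explicit form is the multi-agent version of the one in~\cite{Fit16}.
A \emph{path axiom} is a Geach axiom with $\alpha=\delta=\eps$, such as~\eqref{eq:comm}.
A \emph{single-agent axiom} is a Geach axiom in which only one agent occurs.
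For instance, $\Diamond_i\Box_iA\to A$ makes $i$ an $\mathsf{S5}$ agent.

From now on, $\Sigma$ is a finite set of Geach axioms.
The logic $\SFourS$ extends $\SFourC$ by their modal forms.
The logic $\LPS$ has the axioms of $\LPC$ and the explicit forms of the members of~$\Sigma$, all in the extended language.
Its rules are modus ponens and axiom necessitation for the \emph{total constant specification}: infer $\jbox{c}_\ck A$ for any constant $c$ of sort~$\ck$ and any axiom~$A$.
We write $\vdash$ for derivability in~$\LPS$.

A \emph{$\Sigma$-frame} is a nonempty set with reflexive and transitive relations $R_1,\dots,R_h$ that satisfy the frame conditions of~$\Sigma$.
The modalities $\ek$ and~$\ck$ are interpreted by the union of the~$R_i$ and by its transitive closure.
A modal formula is \emph{$\Sigma$-valid} if it is true throughout every Kripke model on a $\Sigma$-frame.
All theorems of $\SFourS$ are $\Sigma$-valid.

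The \emph{forgetful projection} $D^\circ$ of a formula~$D$ replaces $\jbox{t}_i$, $\jbox{t}_\ek$, $\jbox{t}_\ck$ by $\Box_i$, $\ek$, $\ck$.
If $D^\circ=A$, then $D$ is a \emph{realization} of~$A$.
It is \emph{normal} if the negative occurrences of modalities in~$A$ receive pairwise distinct variables.
We call $A$ \emph{realizable} if it has a realization provable in~$\LPS$.

\begin{definition}
\emph{Realization holds for~$\Sigma$} if every $\Sigma$-valid formula has a normal realization provable in\/~$\LPS$.
\emph{Realization fails for~$\Sigma$} if some theorem of\/~$\SFourS$ has no provable realization, normal or otherwise.
\end{definition}

Both alternatives are stated in their strong form.
Our dichotomies therefore do not depend on whether normality is required, or on whether the modal logic is given by its axioms or by its frames.

\section{Basic Properties}
\label{sec:basic}

The following facts are shown for $\LPC$ in~\cite[Sects.~3 and~6]{BKS10}, and the new axioms do not affect them.

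\begin{lemma}
\label{l:basic}
\begin{enumerate}[leftmargin=*,topsep=0ex]
\item The deduction theorem holds, and theorems are closed under simultaneous substitution of terms for variables and formulae for propositional variables.
\item $\vdash\jbox{t}_\ck D\to D$ and\/ $\vdash\jbox{t}_\ck D\to\jbox{\pi_i\ccl_2(t)}_i\jbox{t}_\ck D$.
\item \emph{(Internalization)} Let all members of $\Delta$ have the form $\jbox{s}_\ck B$.
If $\Delta\vdash D$, then for each~$*$ there is a term $t$ with $\Delta\vdash\jbox{t}_*D$.
If $\Delta=\varnothing$, then $t$ can be chosen without variables.
\item If\/ $\vdash D$, then $D^\circ$ is a theorem of\/ $\SFourS$.
\end{enumerate}
\end{lemma}

\begin{proof}
For~1, note that modus ponens is the only rule with premises, and that the axioms and the total constant specification are closed under substitution.
Item~2 follows from co-closure, projection, and reflexivity.
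For~3 with $*=\ck$, use induction on the derivation.
Axioms are justified by constants, and modus ponens is handled by application.
Hypotheses and conclusions of axiom necessitation are handled by the theorem $\jbox{s}_\ck B\to\jbox{\ind{c,\ccl_2(s)}}_\ck\jbox{s}_\ck B$.
For $*=i$, pass from $t$ to $\pi_i\ccl_1(t)$.
Item~4 is a direct induction on the derivation.
\qed
\end{proof}

Next we remove nested modalities by the familiar device of naming subformulae.
Fix a modal formula~$A$.
Let $o$ range over the occurrences in~$A$ of subformulae $M_oB_o$ with $M_o\in\{\Box_1,\dots,\Box_h,\ek,\ck\}$.
The \emph{sort} of~$o$ is the sort corresponding to~$M_o$.
Choose fresh propositional variables $Q_o$ and~$Q_{o,i}$.
For an occurrence of a subformula~$B$ in~$A$, let $B^\flat$ be the propositional formula obtained by replacing each outermost $M_oB_o$ in~$B$ with~$Q_o$.
Choose pairwise distinct evidence variables: a variable $z$ of sort~$\ck$ and, for each negative~$o$, a variable $x_o$ of the sort of~$o$.

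\begin{definition}
The set $\Theta$ consists of the following formulae:
\begin{enumerate}[leftmargin=*,topsep=0ex]
\item $Q_o\leftrightarrow\jbox{x_o}_\circledast B_o^\flat$ for each negative $o$ of sort~$\circledast$;
\item $\jbox{t}_*B_o^\flat\to Q_o$ for each positive $o$ of sort $*\neq\ek$ and each term~$t$ of that sort;
\item $\jbox{t}_iB_o^\flat\to Q_{o,i}$ and $Q_{o,1}\wedge\dots\wedge Q_{o,h}\to Q_o$ for each positive $o$ of sort\/~$\ek$, each~$i$, and each term~$t$ of sort~$i$.
\end{enumerate}
We write $\vdash_\Theta D$ for $\{\jbox{z}_\ck\theta:\theta\in\Theta\}\vdash D$.
\end{definition}

\begin{lemma}
\label{l:flat}
If\/ $\vdash_\Theta A^\flat$, then $A$ has a provable normal realization.
\end{lemma}

\begin{proof}
The derivation uses finitely many hypotheses.
By adding some, we may assume that there is an $n\geq1$ such that each family $\jbox{t}_*B_o^\flat\to Q$ from items 2 and~3 contributes exactly $n$ terms $t_{Q,1},\dots,t_{Q,n}$.
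Consider the finitely many theorems
\[
  P\leftrightarrow P \enspace,\quad
  \jbox{y_k}_*P\to\jbox{y_1+\dots+y_n}_*P \enspace,\quad
  \textstyle\bigwedge_i\jbox{y'_i}_iP\to\jbox{\langle y'_1,\dots,y'_h\rangle}_\ek P \enspace,
\]
where $1\leq k\leq n$ and the $y_k$ and $y_i'$ are distinct variables of the appropriate sorts.
Internalize each by a variable-free term of sort~$\ck$, and let $q$ be the sum of these terms.
Then $\vdash\jbox{q}_\ck D$ for every substitution instance $D$ of one of these theorems.

Let $r_Q$ be the result of replacing $z$ by~$q$ in $t_{Q,1}+\dots+t_{Q,n}$.
Realize a negative $o$ by~$x_o$, a positive $o$ of sort~$\ek$ by $\langle r_{Q_{o,1}},\dots,r_{Q_{o,h}}\rangle$, and any other positive $o$ by~$r_{Q_o}$.
This gives a realization $B^r$ of each subformula occurrence~$B$, and $A^r$ is normal.
Now apply the simultaneous substitution
\[
  z\mapsto q \enspace,\qquad Q_o\mapsto(M_oB_o)^r \enspace,\qquad Q_{o,i}\mapsto\jbox{r_{Q_{o,i}}}_iB_o^r \enspace,
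\]
where the last clause concerns positive $o$ of sort~$\ek$.
It turns each $B^\flat$ into~$B^r$.
It turns each hypothesis $\jbox{z}_\ck\theta$ in use into $\jbox{q}_\ck D$, where $D$ is an instance of one of the theorems above.
So all these hypotheses become provable, and $\vdash A^r$ by Lemma~\ref{l:basic}.1.
\qed
\end{proof}

\section{Realization}
\label{sec:real}

We keep $A$ and $\Theta$ fixed.
A \emph{theory} is a set of formulae that contains all $D$ with $\vdash_\Theta D$ and is closed under modus ponens.
Every theory includes~$\Theta$.
Let $X$ be the set of maximal consistent theories.
By Lindenbaum's lemma, a formula belongs to a theory~$T$ if it belongs to all members of~$X$ that extend~$T$.
We assume $X\neq\varnothing$, since otherwise $\vdash_\Theta A^\flat$ and Lemma~\ref{l:flat} applies at once.

For a theory $T$ and a word~$u$, put
\[
  T/u:=\{D:\jbox{\tp t}_uD\in T\text{ for some }\tp t\} \enspace.
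\]
By internalization and application, $T/i$ is a theory.
Since $T/iu=(T/i)/u$, so is every~$T/u$.
We make $X$ a Kripke model by letting $wR_iv$ if $w/i\subseteq v$ and letting $P$ be true at~$w$ if $P\in w$.
The next lemma is the Lemmon--Scott canonicity argument, as adapted to evidence terms by Fitting~\cite{Fit05,Fit16}.

\begin{lemma}
\label{l:can}
For all $w,v\in X$ and all words~$u$, we have $wR_uv$ if and only if $w/u\subseteq v$.
Hence a formula that belongs to all $R_u$-successors of $w$ belongs to~$w/u$.
Moreover, $X$ is a $\Sigma$-frame.
\end{lemma}

\begin{proof}
We start with an observation.
If $\vdash_\Theta D_k\to D$ for $1\leq k\leq n$, then for any tuples $\tp t_1,\dots,\tp t_n$ there is a single tuple~$\tp t$ with
\begin{equation}
\label{eq:merge}
  \vdash_\Theta\jbox{\tp t_k}_uD_k\to\jbox{\tp t}_uD\qquad\text{for all }k \enspace.
\end{equation}
For a one-letter word, internalize the implications by terms~$s_k$ and take $s_1\cdot t_1+\dots+s_n\cdot t_n$.
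For longer words, repeat this from the innermost letter outwards.

Clearly $wR_uv$ implies $w/u\subseteq v$.
The converse is proved by induction on the word.
For the empty word it holds by maximality.
Suppose $w/iu\subseteq v$ and consider the set
\[
  w/i\;\cup\;\{\neg\jbox{\tp t}_uD: D\notin v,\ \tp t\text{ arbitrary}\} \enspace.
\]
If it were inconsistent, then $w/i$, which is a consistent subset of~$w$, would contain a disjunction $\bigvee_k\jbox{\tp t_k}_uD_k$ with all $D_k\notin v$.
By~\eqref{eq:merge}, we would get $\bigvee_kD_k\in w/iu\subseteq v$, which is impossible.
So the set extends to some $w'\in X$.
Then $wR_iw'$ and $w'/u\subseteq v$, and the induction hypothesis gives $wR_{iu}v$.
The second claim follows because $w/u$ is a theory.

Each $R_i$ is reflexive by the reflexivity axiom and transitive by inspection.
Let $(\alpha,\beta,\gamma,\delta)\in\Sigma$, $wR_\alpha v_1$, and $wR_\gamma v_2$.
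By the first claim, it suffices to show that $v_1/\beta\cup v_2/\delta$ is consistent.
If it is not, then $\jbox{\tp t}_\beta D\in v_1$ and $\jbox{\tp s}_\delta\neg D\in v_2$ for some $D,\tp t,\tp s$.
From $w/\alpha\subseteq v_1$ we obtain $\jdia{\tp f(\tp t,\tp s)}_\alpha\jbox{\tp t}_\beta D\in w$.
The explicit Geach axiom and $w/\gamma\subseteq v_2$ yield $\jdia{\tp s}_\delta D\in v_2$, contradicting the consistency of~$v_2$.
\qed
\end{proof}

Call a formula $I$ an \emph{invariant} if, for all $i$ and all $w,v\in X$, from $I\in w$ and $wR_iv$ it follows that $I\in v$.

\begin{lemma}
\label{l:inv}
Let $o$ be positive of sort\/~$\ck$, and let $I$ be an invariant with $\vdash_\Theta I\to B_o^\flat$.
Then $\vdash_\Theta I\to Q_o$.
\end{lemma}

\begin{proof}
By Lemma~\ref{l:can}, $I\in w$ implies $I\in w/i$.
So no member of $X$ contains $I$ together with all formulae $\neg\jbox{t}_iI$.
Since derivations are finite, the sum axioms give a term $s_i$ with $\vdash_\Theta I\to\jbox{s_i}_iI$.
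For $s=\langle s_1,\dots,s_h\rangle$ we have $\vdash_\Theta I\to\jbox{s}_\ek I$.
Internalize this by~$t$ and internalize $I\to B_o^\flat$ by~$t'$.
Then induction and application give $\vdash_\Theta I\to\jbox{t'\cdot\ind{t,s}}_\ck B_o^\flat$, and the claim follows from item~2 in the definition of~$\Theta$.
\qed
\end{proof}

\begin{definition}
The set $\Sigma$ \emph{splits} if the agents can be partitioned into nonempty sets $N_1$ and~$N_2$ such that each member of~$\Sigma$ mentions only agents from~$N_1$ or only agents from~$N_2$.
An agent $i$ is a \emph{fool} for~$\Sigma$ if $R_j\subseteq R_i$ holds for all~$j$ in every $\Sigma$-frame.
\end{definition}

The name comes from McCarthy's ``any fool'': what a fool knows, everybody knows.
Equivalently, $\Box_iP\leftrightarrow\ck P$ is $\Sigma$-valid.

\begin{theorem}[Realization]
\label{th:real}
A $\Sigma$-valid formula $A$ has a normal realization provable in\/ $\LPS$ in each of the following cases:
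\begin{enumerate}[leftmargin=*,topsep=0ex]
\item $\ck$ has no positive occurrence in~$A$;
\item $\Sigma$ has a fool;
\item $\Sigma$ splits.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $V$ be the finite set consisting of the propositional variables of~$A$ and all $Q_o$ and~$Q_{o,i}$.
The \emph{type} of a world is the set of variables from~$V$ that are true at it.
We look for a Kripke model $Y$ on a $\Sigma$-frame that has the same types as~$X$ and satisfies, at every world,
\begin{equation}
\label{eq:faith}
  Q_o\to M_oB_o^\flat\quad\text{for negative }o \enspace,\qquad
  M_oB_o^\flat\to Q_o\quad\text{for positive }o \enspace.
\end{equation}
This suffices.
By induction on subformulae, $B\to B^\flat$ then holds throughout~$Y$ for positive occurrences~$B$, and $B^\flat\to B$ for negative ones.
Since $A$ is $\Sigma$-valid, $A^\flat$ is true under every type of~$Y$, and so it belongs to every $w\in X$.
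Thus $\vdash_\Theta A^\flat$, and Lemma~\ref{l:flat} applies.

The model $X$ has two local properties.
\begin{enumerate}[label=(\alph*),leftmargin=*,topsep=0.5ex]
\item
Let $o$ be negative, $Q_o\in w$, and $wR_iv$.
If $M_o$ is $\Box_i$ or~$\ek$, then $B_o^\flat\in v$.
If $M_o=\ck$, then $B_o^\flat\in v$ and $Q_o\in v$.
This follows from item~1 of~$\Theta$ by projection and Lemma~\ref{l:basic}.2.
\item
Let $o$ be positive, $M_o\neq\ck$, and $Q_o\notin w$.
If $M_o=\ek$, let $i$ be the least agent with $Q_{o,i}\notin w$; otherwise let $i$ be the sort of~$o$.
Then $w$ has an $R_i$-successor that does not contain~$B_o^\flat$.
Indeed, $B_o^\flat\notin w/i$ by items 2 and~3 of~$\Theta$, and Lemma~\ref{l:can} applies.
Note that $i$ depends only on $o$ and the type of~$w$.
\end{enumerate}
So $X$ satisfies~\eqref{eq:faith}, except possibly for positive $o$ of sort~$\ck$.

\Case 1. Take $Y=X$.

\Case 2. Take $Y=X$ again, and let $i$ be a fool.
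Suppose that $o$ is positive of sort~$\ck$ and that $\ck B_o^\flat$ is true at~$w$.
By Lemma~\ref{l:can}, $w$ contains a formula $I=\jbox{t}_iB_o^\flat$.
By inspection, $I$ is preserved along~$R_i$.
Since $X$ is a $\Sigma$-frame, $R_i$ includes every~$R_j$, so $I$ is an invariant.
Lemma~\ref{l:inv} gives $Q_o\in w$.

\Case 3. We let the two groups use separate copies of~$X$ that agree on types, in the spirit of the transfer theorems for fusions~\cite{KW91}.
Let $Y$ be the set of pairs $y=(y_1,y_2)\in X\times X$ whose entries have the same type, and give $y$ this type.
For $i\in N_k$, put
\[
  y\,S_i\,y'\quad\text{if and only if}\quad y_k\,R_i\,y'_k \enspace.
\]
These relations are reflexive and transitive, and the diagonal pairs $(w,w)$ show that $Y$ has the same types as~$X$.

For a nonempty word $u$ over~$N_k$, we have $yS_uy'$ if and only if $y_kR_uy_k'$, because the intermediate worlds can be taken on the diagonal.
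Let $(\alpha,\beta,\gamma,\delta)\in\Sigma$ be over~$N_k$, and let $yS_\alpha y'$ and $yS_\gamma y''$.
There is a $v\in X$ with $y_k'R_\beta v$ and $y_k''R_\delta v$.
The frame condition in~$Y$ is then witnessed by $y'$ if $\beta=\eps$, by $y''$ if $\delta=\eps$, and by $(v,v)$ otherwise.
Here we use $\beta\delta\neq\eps$.
So $Y$ is a $\Sigma$-frame.

Properties (a) and~(b) pass to~$Y$: for $i\in N_k$, apply them to the $k$th coordinate and take the successor in~(b) on the diagonal.
It remains to treat a positive $o$ of sort~$\ck$.
Fix $i\in N_1$ and $j\in N_2$.
If $y$ and $y'$ have the same type, then reflexivity of $R_j$ and~$R_i$ gives
\[
  (y_1,y_2)\;S_j\;(y_1',y_2)\;S_i\;(y_1',y_2') \enspace.
\]
So worlds of the same type are reachable from each other, and the truth of $\ck B_o^\flat$ in~$Y$ depends only on the type.
Let $I$ be a propositional formula over~$V$ that is equivalent to $\ck B_o^\flat$ in~$Y$.
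If $w\in X$ contains~$I$, then $\ck B_o^\flat$ is true at $(w,w)$.
Hence $B_o^\flat\in w$.
If moreover $wR_lv$, then $(w,w)S_l(v,v)$, so $I\in v$.
Thus $I$ is an invariant with $\vdash_\Theta I\to B_o^\flat$.
By Lemma~\ref{l:inv}, $I\to Q_o$ is true under every type of~$X$, and therefore throughout~$Y$.
\qed
\end{proof}

Case~1 is essentially Fitting's theorem~\cite{Fit16} for several agents.
Together with Lemma~\ref{l:basic}.4, Case~3 also shows that $\SFourS$ is complete for $\Sigma$-frames whenever $\Sigma$ splits.

\section{Staged Models and Soundness}
\label{sec:staged}

In our countermodels the agents learn over time, and a term refers to what is known at a certain stage.
The stage is the \emph{height} $|t|$ of the term: variables and constants have height~$0$, and an operation adds~$1$ to the largest height of its arguments.

\begin{definition}
A \emph{staged frame for~$\Sigma$} is a nonempty set $W$ with equivalence relations $\sim_i^k$, one for each agent~$i$ and each stage $k\geq0$, such that for all~$k$:
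\begin{enumerate}[leftmargin=*,topsep=0.5ex]
\item ${\sim_i^{k+1}}\subseteq{\sim_i^k}$ for all~$i$; \hfill $(\text{refinement})$
\item any two worlds are related by $\sim_u^k$ for some word~$u$; \hfill $(\text{connectedness})$
\item ${\sim^{k+1}_{\bar\alpha\gamma}}\subseteq{\sim^k_{\beta\bar\delta}}$ for all $(\alpha,\beta,\gamma,\delta)\in\Sigma$. \hfill $(\text{delayed interaction})$
\end{enumerate}
A \emph{staged model} adds a valuation.
The connectives are classical, and
\begin{itemize}[leftmargin=*,topsep=0.5ex]
\item $w\Vdash\jbox{t}_iD$ if and only if $v\Vdash D$ whenever $w\sim_i^{|t|}v$;
\item $w\Vdash\jbox{t}_\ek D$ if and only if $v\Vdash D$ whenever $w\sim_i^{|t|}v$ for some~$i$;
\item $w\Vdash\jbox{t}_\ck D$ if and only if $v\Vdash D$ for all $v\in W$.
\end{itemize}
\end{definition}

By connectedness, the last clause is ordinary common knowledge at stage~$|t|$.

\begin{lemma}[Soundness]
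\label{l:sound}
Every theorem of\/ $\LPS$ is true at every world of every staged model for~$\Sigma$.
\end{lemma}

\begin{proof}
Application, sum, tupling, and projection hold by refinement, since the term in the conclusion is higher than those in the premises.
Reflexivity and inspection hold because the relations are equivalences that refine with~$k$.
Co-closure holds because $\jbox{t}_\ck D$ makes both $D$ and itself true everywhere.
\begin{description}[leftmargin=*,topsep=0.5ex]
\item[(induction)]
If $D\to\jbox{s}_\ek D$ is true everywhere, then the set of worlds satisfying $D$ is closed under all $\sim_i^{|s|}$.
If this set is nonempty, it is $W$ by connectedness.
\item[(Geach axioms)]
Let $k$ be the largest height of an entry of $\tp t$ or~$\tp s$.
The entries of $\tp f(\tp t,\tp s)$ and $\tp g(\tp t,\tp s)$ have height $k+1$.
If the axiom for~$D$ fails at~$w$, there are worlds with
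\[
  w\sim_\alpha^{k+1}v_1\Vdash\jbox{\tp t}_\beta D
  \qquad\text{and}\qquad
  w\sim_\gamma^{k+1}v_2\Vdash\jbox{\tp s}_\delta\neg D \enspace.
\]
By symmetry and delayed interaction, some $v$ satisfies $v_1\sim_\beta^kv$ and $v_2\sim_\delta^kv$.
By refinement, both $D$ and $\neg D$ are true at~$v$, which is absurd.
\end{description}
So all axioms are true everywhere, and both rules preserve this property.
\qed
\end{proof}

The same proof allows constants of any sort to justify axioms.
It also covers the usual negative introspection axiom $\neg\jbox{t}_iD\to\jbox{?t}_i\neg\jbox{t}_iD$.

We obtain staged frames by attaching a real interval to a Kripke frame.
Call a set $T$ of agents \emph{$\Sigma$-closed} if for each $(\alpha,\beta,\gamma,\delta)\in\Sigma$ the following holds: if all letters of $\beta\delta$ lie in~$T$, then so do all letters of~$\alpha\gamma$.

\begin{lemma}[Interval Lemma]
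\label{l:interval}
Suppose that each agent $i$ belongs to a $\Sigma$-closed set $T_i\neq\{1,\dots,h\}$.
Let $F$ be a connected $\Sigma$-frame whose relations $R_i$ are equivalences, let $e\in F$, and let $L\geq1$.
Then
\[
  W:=(F\times\{0\})\cup(\{e\}\times[0,1])
\]
carries a staged frame for~$\Sigma$ with the following properties:
\begin{enumerate}[label=\emph{(\roman*)},leftmargin=*,topsep=0.5ex]
\item $(a,x)\sim_i^k(b,y)$ implies $aR_ib$, and $aR_ib$ implies $(a,0)\sim_i^k(b,0)$;
\item no path of at most $L$ steps, by any agents at any stages, leads from $(e,1)$ to $F\times\{0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Enlarge $L$ so that it bounds the length of $\alpha\gamma$ for all members of~$\Sigma$.
Put $N:=hL+1$ and $d_k:=N^{-k-1}$.
The \emph{cuts of stage~$k$} are the numbers $nd_k$ with $1\leq n\leq N^{k+1}$.
The \emph{owner} of $nd_k$ is the agent congruent to $n$ modulo~$h$.
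A cut of stage~$k$ is also a cut of stage $k+1$, and it keeps its owner because $N\equiv1\pmod h$.
A cut with owner~$i$ is \emph{visible} exactly to the agents in~$T_i$.
A cut $p$ \emph{separates} $x$ and~$y$ if $\min(x,y)<p\leq\max(x,y)$.
Let $(a,x)\sim_i^k(b,y)$ hold if $aR_ib$ and no cut of stage~$k$ that is visible to~$i$ separates $x$ and~$y$.
These are equivalence relations that satisfy refinement and~(i).

Among any $h$ consecutive cuts of a stage, each agent owns one and sees it.
Therefore
\begin{equation}
\label{eq:mesh}
  (a,x)\sim_i^k(b,y)\quad\text{implies}\quad|x-y|<hd_k \enspace.
\end{equation}
Since $Lhd_0<1$, this proves~(ii).

\smallskip\noindent\textbf{Connectedness.}
The set $F\times\{0\}$ is connected by~(i).
No cut of stage~$k$ separates $x$ from the largest multiple of $d_k$ not exceeding~$x$.
Two consecutive multiples of $d_k$ are separated by just one cut of stage~$k$, and some agent does not see it, since no $T_i$ contains all agents.
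So every $(e,x)$ is connected to $(e,0)$ at stage~$k$.

\smallskip\noindent\textbf{Delayed interaction.}
Let $(\alpha,\beta,\gamma,\delta)\in\Sigma$, put $u:=\bar\alpha\gamma$ and $u':=\beta\bar\delta$, and suppose $(a,x)\sim_u^{k+1}(b,y)$.
Then $aR_ub$.
Since $F$ is a symmetric $\Sigma$-frame, $aR_{u'}b$.
By~\eqref{eq:mesh}, we also have $|x-y|<Lhd_{k+1}<d_k$.

\Case $a\neq e$ or $b\neq e$.
One of $x,y$ is~$0$, so both lie in $[0,d_k)$.
Hence $(a,x)\sim_i^k(a,0)$ and $(b,0)\sim_i^k(b,y)$ for every~$i$.
By~(i), $(a,0)\sim_{u'}^k(b,0)$.
As $u'\neq\eps$, transitivity lets us change the first and last world of this path, which gives $(a,x)\sim_{u'}^k(b,y)$.

\Case $a=b=e$.
It suffices to find one letter $j$ of~$u'$ with $(e,x)\sim_j^k(e,y)$, since the other steps can stay in place.
At most one cut of stage~$k$ separates $x$ and~$y$.
If there is none, any letter will do.
Otherwise let $p$ be this cut and $i$ its owner.
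Then $p$ separates two consecutive points of the given path.
Since $p$ is also a cut of stage $k+1$, the agent who makes this step does not see it.
So $u$ has a letter outside~$T_i$.
Because $T_i$ is $\Sigma$-closed, $u'$ has a letter $j$ outside~$T_i$ as well.
This agent does not see~$p$, so $(e,x)\sim_j^k(e,y)$.
\qed
\end{proof}

\section{Two Dichotomies}
\label{sec:dich}

We say that $\Sigma$ is of \emph{path type} if each of its members is a path axiom or a single-agent axiom.
Unless there is a fool, such axioms never turn finitely many levels of evidence for a propositional variable into common evidence for it.

\begin{lemma}
\label{l:nocommon}
Let $\Sigma$ be of path type and have no fool.
Then no formula
\[
  \jbox{t_1}_{\circledast_1}\cdots\jbox{t_n}_{\circledast_n}P\to\jbox{s}_\ck P
  \qquad\text{with }\circledast_1,\dots,\circledast_n\neq\ck
\]
is provable in\/ $\LPS$.
\end{lemma}

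\begin{proof}
Let $T_i$ be the set of agents $j$ such that $R_j\subseteq R_i$ in all $\Sigma$-frames.
It contains~$i$, and it omits some agent because $i$ is not a fool.
To see that it is $\Sigma$-closed, only path axioms need to be checked.
If $\Box_\beta A\to\Box_\gamma A$ is in~$\Sigma$ and all letters of $\beta$ lie in~$T_i$, then reflexivity and transitivity give $R_j\subseteq R_\gamma\subseteq R_\beta\subseteq R_i$ for each letter $j$ of~$\gamma$.

Apply Lemma~\ref{l:interval} to the one-point frame with $L=n+1$, and let $P$ be true at $(e,x)$ exactly when $x>0$.
At $(e,1)$ the antecedent is true by~(ii), while the consequent is false.
Now use Lemma~\ref{l:sound}.
\qed
\end{proof}

\begin{theorem}[Finite levels]
\label{th:finite}
Let $\Sigma$ be of path type, and suppose that\/ $\SFourS$ proves $\ek^nP\to\ck P$ for some~$n$.
Then realization holds for~$\Sigma$ if $\Sigma$ has a fool, and it fails otherwise.
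\end{theorem}

\begin{proof}
The first claim is Theorem~\ref{th:real}.2.
Without a fool, $\ek^nP\to\ck P$ is not realizable by Lemma~\ref{l:nocommon}.
\qed
\end{proof}

\begin{corollary}[Two agents]
\label{cor:two}
Let $h=2$ and let $\Sigma$ be of path type.
Realization holds for~$\Sigma$ if $\Sigma$ has a fool or if all its path axioms are derivable in\/~$\SFour_2$.
In all other cases it fails.
\end{corollary}

\begin{proof}
Suppose that all path axioms are derivable in~$\SFour_2$.
Deleting them does not change the class of frames and leaves a set that splits.
Theorem~\ref{th:real}.3 then gives realizations that are provable in a subsystem of~$\LPS$.

Otherwise, let $\Box_\beta A\to\Box_\gamma A$ be a member of~$\Sigma$ that is not derivable in~$\SFour_2$.
By Theorem~\ref{th:finite}, it suffices to derive $\ek^mP\to\ck P$ for some~$m$.
Modally, repeated adjacent letters can be contracted, so we may assume that $\beta$ and $\gamma$ alternate.
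Let $m$ be the length of~$\beta$, and let $\beta'$ be the other alternating word of length~$m$.
The word $\gamma$ is not a subword of~$\beta$, since the axiom would then follow from reflexivity.
Hence $\beta'$ is a subword of~$\gamma$, and $\SFourS$ proves the scheme $\Box_\beta A\to\Box_{\beta'}A$.

Let $\beta$ begin with~$i$ and end with~$l$, and let $j\neq i$.
Then $\beta'l=j\beta$.
So $\Box_\beta P$ implies $\Box_\beta\Box_lP$, and hence $\Box_{\beta'}\Box_lP$, which is $\Box_j\Box_\beta P$.
It also implies $\Box_i\Box_\beta P$.
Modal induction yields $\Box_\beta P\to\ck P$, and therefore $\ek^mP\to\ck P$.
\qed
\end{proof}

With more than two agents, interaction need not reduce common knowledge to any finite level.
We now show that realization can fail nevertheless.

\begin{definition}
Let $G$ be a simple graph on the set of agents in which each edge $\{i,j\}$ has an integer label $m_{ij}=m_{ji}\geq2$.
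Let $u_{ij}$ be the alternating word $iji\dots$ of length~$m_{ij}$.
A \emph{braid system on~$G$} is a finite set $\Sigma$ that consists of
\begin{enumerate}[leftmargin=*,topsep=0ex]
\item both axioms $\Box_{u_{ij}}A\to\Box_{u_{ji}}A$ and $\Box_{u_{ji}}A\to\Box_{u_{ij}}A$ for each edge;
\item any choice of single-agent axioms;
\item any choice of axioms $\Diamond_i\Box_jA\to\Box_j\Diamond_iA$ for edges with $m_{ij}=2$.
\end{enumerate}
\end{definition}

An edge with label~$2$ says that its two agents commute.
Item~3 admits the Church--Rosser axioms of product logics.

\begin{theorem}[Interaction graphs]
\label{th:graph}
Let $h\geq2$ and let $\Sigma$ be a braid system on~$G$.
Then realization holds for~$\Sigma$ if $G$ is disconnected, and it fails if $G$ is connected.
\end{theorem}

\begin{proof}
If $G$ is disconnected, then $\Sigma$ splits and Theorem~\ref{th:real}.3 applies.
Let $G$ be connected.
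Take a propositional variable $P_{ij}=P_{ji}$ for each edge.
Write $u_{ij}=i\,u'_{ij}$ and put
\[
  B_{ij}:=\Box_{u'_{ij}}P_{ij} \enspace,\qquad
  H:=\bigwedge_i\ \bigwedge_{j,l\text{ adjacent to }i}(\Box_iB_{ij}\to B_{il}) \enspace.
\]
Fix an edge $\{i_0,j_0\}$, and put $P:=P_{i_0j_0}$ and $I:=\Box_{i_0}B_{i_0j_0}$.
We show that
\begin{equation}
\label{eq:witness}
  \ck H\wedge I\to\ck P
\end{equation}
is a theorem of $\SFourS$ that is not realizable.

\smallskip\noindent\textbf{Modal derivation.}
Since $\Box_iB_{ij}$ is $\Box_{u_{ij}}P_{ij}$, the axioms for the edge $\{i,j\}$ give $\Box_iB_{ij}\leftrightarrow\Box_jB_{ji}$.
From $\ck H\to\Box_iH$ and $\Box_iB_{ij}\to\Box_i\Box_iB_{ij}$ we get $\ck H\to(\Box_iB_{ij}\to\Box_iB_{il})$ for all neighbors $j,l$ of~$i$.
As $G$ is connected, it follows that
\[
  \ck H\to(I\leftrightarrow\Box_iB_{ij})\qquad\text{for all adjacent }i,j \enspace.
\]
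Every agent $i$ has a neighbor~$j$.
So $\ck H\wedge I$ implies $\Box_i(\ck H\wedge\Box_iB_{ij})$, and hence $\Box_i(\ck H\wedge I)$, for every~$i$.
Modal induction gives $\ck H\wedge I\to\ck(\ck H\wedge I)$.
Since $I\to P$ is provable, \eqref{eq:witness} follows.

\smallskip\noindent\textbf{The frame.}
Let $F$ be the Coxeter group with generators $\sigma_1,\dots,\sigma_h$, identity~$e$, and relations $\sigma_i^2=e$ for all~$i$ and $(\sigma_i\sigma_j)^{m_{ij}}=e$ for all edges.
For an edge, the subgroup $F_{ij}$ generated by $\sigma_i$ and~$\sigma_j$ is dihedral of order $2m_{ij}$~\cite[Sect.~5.3]{Hum90}.
Thus it has one \emph{longest element}, spelled by both $u_{ij}$ and~$u_{ji}$, which is not a product of fewer than $m_{ij}$ factors $\sigma_i,\sigma_j$.
All its other elements are spelled by shorter alternating words.

Let $aR_ib$ hold if $b\in\{a,a\sigma_i\}$.
These are equivalence relations, and $F$ is connected.
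The $R_{u_{ij}}$-successors of~$a$ form the coset $aF_{ij}$, and so do its $R_{u_{ji}}$-successors.
This gives the frame conditions for item~1 of a braid system and, by symmetry, for item~3.
Single-agent axioms hold for all equivalence relations, since $\beta\delta\neq\eps$.
So $F$ is a $\Sigma$-frame.
Each singleton $\{i\}$ is $\Sigma$-closed, because $\beta\delta$ contains two different agents in items 1 and~3.
Apply Lemma~\ref{l:interval} with $T_i=\{i\}$ and $L=m_{i_0j_0}$.

\smallskip\noindent\textbf{The countermodel.}
For each edge, mark one element of each coset $aF_{ij}$.
In the coset $F_{ij}$ itself, mark the longest element.
Let $P_{ij}$ be false exactly at the worlds $(b,0)$ with $b$ marked for this edge.

Consider any realization of~\eqref{eq:witness}.
A conjunct of $H$ is realized in the form
\[
  \jbox{\tp t}_{u_{ij}}P_{ij}\to\jbox{\tp s}_{u'_{il}}P_{il} \enspace.
\]
At a world $(a,0)$, the antecedent is false.
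Indeed, an $R_{u_{ij}}$-path leads from $a$ to the marked element of $aF_{ij}$, and by~(i) its steps are available at all stages.
At a world $(e,x)$, the consequent is true.
Indeed, by~(i), a path along $u'_{il}$ changes the first coordinate from $e$ to a product of fewer than $m_{il}$ factors $\sigma_i,\sigma_l$, and such a product is not marked.
So the realization of $H$ is true everywhere, and so is that of~$\ck H$.
The realization of $I$ is true at $(e,1)$ by~(ii).
The realization of $\ck P$ is false, because $P$ fails somewhere.
By Lemma~\ref{l:sound}, the chosen realization of~\eqref{eq:witness} is not provable.
\qed
\end{proof}

\section{Coordinated Attack}
\label{sec:attack}

In the analysis of the coordinated attack problem in~\cite[Sect.~7]{BKS10}, two generals can attack only with common evidence that the time of attack has been delivered.
Let $P$ express this fact.
After a message $y$ and its acknowledgment~$x$, the generals are in the situation $\jbox{x}_1\jbox{y}_2P$.

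Suppose that their channel guarantees commutation, so that $h=2$ and $\Sigma$ consists of the axiom $\Box_1\Box_2A\to\Box_2\Box_1A$.
Modally, this solves their problem: $\Box_1\Box_2P\to\ck P$ is a theorem, as the proof of Corollary~\ref{cor:two} shows.
With explicit evidence, they obtain the whole infinite list that common evidence is meant to represent, but no term for it.

\begin{corollary}
\label{cor:attack}
For this~$\Sigma$, the following hold.
\begin{enumerate}[leftmargin=*,topsep=0ex]
\item There are terms $t_1,t_2,\dots$ with $\vdash\jbox{x}_1\jbox{y}_2P\to\jbox{t_n}_\ek\cdots\jbox{t_1}_\ek P$ for all~$n$.
\item There is no term $t$ with $\vdash\jbox{x}_1\jbox{y}_2P\to\jbox{t}_\ck P$.
\item The realizable formulae are not closed under modus ponens.
So the forgetful projection of\/ $\LPS$ is not a modal logic.
\end{enumerate}
\end{corollary}

\begin{proof}
\begin{enumerate}[leftmargin=*,topsep=0ex]
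\item
The formula $\Box_1\Box_2P\to\Box_1\Box_2\ek P$ is $\Sigma$-valid.
Theorem~\ref{th:real}.1 gives a theorem $\jbox{x}_1\jbox{y}_2P\to\jbox{r}_1\jbox{s}_2\jbox{t_1}_\ek P$.
Substitute $r$, $s$, and $\jbox{t_1}_\ek P$ for $x$, $y$, and~$P$ in it to obtain~$t_2$, and continue in this way.
Reflexivity removes the two outer terms.
\item
On $\{0,1\}^2$, let $R_i$ relate the points that differ at most in the $i$th coordinate.
This $\Sigma$-frame shows that there is no fool, so Lemma~\ref{l:nocommon} applies.
\item
Put $I:=\Box_1\Box_2P$.
The formula $\ck(I\to\ek I)$ is realizable by Theorem~\ref{th:real}.1, applied to $I\to\ek I$, and internalization.
The formula $\ck(I\to\ek I)\to(I\to\ck P)$ is realizable as well: use the induction axiom for $\jbox{x}_1\jbox{y}_2P$ and internalize $\jbox{x}_1\jbox{y}_2P\to P$.
But $I\to\ck P$ is not realizable, by Lemma~\ref{l:nocommon}.
\qed
\end{enumerate}
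\end{proof}

The countermodel has a simple reading.
A world is the time that was left when the message arrived, with $0$ meaning that it came too late.
The generals measure this time more and more precisely, on grids that never share a point.
If the time is positive, every level of mutual knowledge of~$P$ is reached at some stage.
At each stage, however, a chain of indistinguishable worlds leads down to~$0$.

\begin{remark}
\label{rem:variant}
The failure depends on the explicit form of the interaction.
Add to the logic of Corollary~\ref{cor:attack} the axiom
\[
  \jbox{t}_1\jbox{s}_2A\to\jbox{k(t,s)}_2\jbox{t}_1\jbox{s}_2A \enspace,
\]
whose forgetful projection is already a modal theorem.
Now every formula $\jbox{t}_1\jbox{s}_2D$ is an invariant.
Case~2 in the proof of Theorem~\ref{th:real} goes through with $I=\jbox{t}_1\jbox{s}_2B_o^\flat$, which Lemma~\ref{l:can} provides.
So the extended logic realizes all $\Sigma$-valid formulae.
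The two logics thus realize exactly the same $\ck$-free formulae, and common knowledge tells them apart.
\end{remark}

\begin{remark}
For three generals, it is not enough that each pair can obtain evidence that is evident to both of its members.
Take agents $1,2,3$, add an agent $\{i,j\}$ for each pair of them, and let $\Sigma$ consist of the path axioms
\[
  \Box_i\Box_jA\to\Box_{\{i,j\}}A \enspace,\qquad\Box_{\{i,j\}}A\to\Box_iA\qquad(i,j\in\{1,2,3\},\ i\neq j) \enspace.
\]
One acknowledgment between $i$ and~$j$ now yields a formula $\jbox{t}_{\{i,j\}}A$.
By inspection and the second axiom, both $i$ and~$j$ have evidence for this very formula whenever it holds.
Modally, the three generals commute and $\Box_{\{i,j\}}$ is equivalent to $\Box_i\Box_j$, so $\Box_1\Box_2\Box_3P\to\ck P$ is a theorem.
The cube $\{0,1\}^3$ shows that there is no fool.
By Lemma~\ref{l:nocommon}, this theorem is not realizable.
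\end{remark}

\section{Conclusions}
\label{sec:concl}

We have determined when explicit induction realizes common knowledge for braid systems, for path axioms that reach common knowledge at a finite level, and for all finite sets of path axioms on two agents.
The results concern Fitting's explicit forms of these axioms and the total constant specification.
In these classes, realization holds only when the agents fall into independent groups or when common knowledge is the knowledge of one agent.
Fitting's treatment of Geach axioms and the treatment of common knowledge in~\cite{BKS10} are each adequate alone, but their combination need not be the counterpart of any modal logic.

We do not have a criterion for arbitrary finite sets of Geach axioms, and we do not know whether it is decidable if realization holds for a given set.
One-way commutation along a directed graph is a natural next case.

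Finally, the list in Corollary~\ref{cor:attack} is generated by iterating a single substitution on terms.
This suggests an induction operation that may update the evidence in its invariant at each step.
Is there one such operation that realizes $\SFourS$ for every~$\Sigma$?

\end{document}
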